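# The Three Identifying Assumptions for Event Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine which models for untreated outcomes allow treatment effects to be estimated from cohort averages when adoption is staggered over many dates and selection on latent types is unrestricted. The model is an arbitrary bounded function of a unit's type and an aggregate state. Long-run effects are estimable if and only if trends are parallel in levels or in logs, provided the state varies continuously. Short-run effects are estimable if and only if the model is a uniform limit of factor models. Hyperbolically discounted effects are estimable if and only if the model cannot imitate the staircase of treated cells. In the last two cases, one estimator that does not know the model succeeds whenever any estimator does. I also show that sequential synthetic control is minimax optimal, up to logarithms, for every bound on the factor spectrum, with no spanning or factor strength condition.

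**Keywords**: event studies, identification, parallel trends, interactive fixed effects, synthetic control, minimax estimation.

**JEL Codes**: C14, C21, C23, C38.

## 1 Introduction

An event study compares outcomes after a policy is adopted with a prediction of what would have happened without it. When adoption dates depend on characteristics the researcher does not see, the prediction must come from a model. Difference in differences uses parallel trends (Callaway and Sant'Anna, 2021). Synthetic control and its descendants are justified by factor models (Abadie et al., 2010; Arkhangelsky et al., 2021). Both are offered as sufficient conditions.

Arkhangelsky and Samkov (2024), henceforth AS, average outcomes within adoption cohorts, impute counterfactuals sequentially, and average the estimated effects at each horizon. Their estimator matches a regression that knows the factors. This requires a linear factor model, late cohorts and early periods that span the factor space, factors that exceed the noise, and large cohorts. They also point out that what is identified changes with the horizon.

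This paper asks which assumptions are necessary. Let the mean untreated outcome be $f(\theta_i,\psi_t)$, for an arbitrary bounded function $f$ of a unit's type and an aggregate state. Leave selection on types, the path of the state, and the treatment effects unrestricted. My main result, Theorem 3.1, finds all $f$ under which a given event-study average can be estimated consistently. There are exactly three answers.

| Estimand | Example | Necessary and sufficient condition |
|---|---|---|
| Long-run | Equal weight on all horizons | Parallel trends, in levels or in logs |
| Short-run | The effect $k$ periods after adoption | $f$ is a uniform limit of factor models |
| Diffuse | Weight proportional to $1/(k+1)$ on horizon $k$ | $f$ cannot imitate the treatment indicator |

The first row assumes that the state varies continuously. The other two need no regularity. If the last condition fails, even a constant effect cannot be estimated.

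The results bear on three parts of the literature.

First, they show that the two standard models are each forced by a class of estimands, and that there is one further, weaker assumption. Ghanem et al. (2022) characterize when parallel trends holds for all selection mechanisms in a class. I characterize when any estimator works. Chatterjee (2020) fixes the low-rank model and characterizes the patterns of missing cells that permit recovery. I fix the pattern and characterize the models.

Second, the results give a reason to use synthetic weights instead of estimating the model, a question AS address within linear factor models. One weighting estimator is consistent for short-run effects in every model in which consistency is possible. Existing results for nonlinear factor models assume latent overlap and stationary states (Athey and Imbens, 2025), or pre-treatment histories that reveal the types (Feng, 2020; Zhang, 2026). With many adoption dates, consistency for short-run effects needs none of these.

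Finally, I obtain rates. Theory for factor models under staggered adoption imposes rank conditions (Callaway and Tsyawo, 2023), usually together with signal strength conditions (Yan and Wainwright, 2024; Bordino et al., 2026). Armstrong et al. (2022) allow weak factors when the target is a regression coefficient. Alexopoulos (2026) adapts their method to heterogeneous effects, taking a bound on the imputation error as given. Chen (2023) bounds the regret of synthetic control on average over hypothetical adoption dates. Theorem 3.2 bounds the error of a variant of the AS algorithm for every bounded mean matrix and every ordering of the cohorts. Theorem 3.3 shows that the bound is optimal up to logarithms.

Several tools come from other fields. The staircase condition is a finite form of Grothendieck's (1952) double limit condition, known in logic as stability. That stability survives averaging is due to Ben Yaacov and Keisler (2009) and Ben Yaacov (2013), and I prove the version needed here. The dichotomy between staircase and diagonal patterns appears in Li et al. (2022). Averaging over time scales echoes Drucker (2013). The rate proof uses Anderson's (1957) factorization for monotone missing data, the equality of vertical and horizontal ridge regression (Shen et al., 2023), determinant potentials (Lai and Wei, 1982; Russo and Van Roy, 2013), and triangular truncation (Kwapień and Pełczyński, 1970).

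The analysis has two limitations. The number of adoption dates grows, so I do not obtain the fixed-$T$ normal approximation of AS. And necessity refers to uniform consistency under unrestricted selection. Restrictions on selection can substitute for restrictions on outcomes.

Section 2 describes the setup and estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

**Notation:** $|x|$ is the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. $X_a$ is row $a$ of $X$, and $X_{>t}$ collects the rows after $t$.

## 2 Methodology

### 2.1 Setup

There are $T=3N$ periods. One cohort adopts at each date in $\mathcal A=\{N+1,\dots,2N\}$, and cohort $a=\infty$ never adopts. Each cohort has at least $m\ge1$ units, and $n:=Nm$. I let $N\to\infty$, with $m$ depending on $N$ in any way. As in AS, the data are the cohort averages $Y_{a,t}$, and all statements are conditional on adoption dates, types, states and effects.

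A *model* is a function $f:\Theta\times\Psi\to[-M,M]$ on arbitrary nonempty sets. A cohort is a mixture of types, so let $\mathcal C$ be the convex hull of the functions $f(\theta,\cdot)$.

**Assumption 2.1 (Latent types).** For some $\ell_a\in\mathcal C$, $\psi_t\in\Psi$ and $\tau_{a,k}\in\mathbb R$,
$$Y_{a,t}=L_{a,t}+\mathbf 1\{t\ge a\}\,\tau_{a,t-a}+\epsilon_{a,t},\qquad L_{a,t}=\ell_a(\psi_t).$$

**Assumption 2.2 (Errors).** The rows $\epsilon_a$ are independent, and $\mathbb E\exp(\epsilon_ax)\le\exp(\sigma^2|x|^2/(2m))$ for all $x\in\mathbb R^T$, where $\sigma>0$ is fixed.

Cohorts need not share any types, and the state need not be stationary. Errors may be heteroskedastic and serially correlated. Cohorts may be single units.

Let $\tau_k=N^{-1}\sum_{a\in\mathcal A}\tau_{a,k}$. An *event-study estimand* is
$$\tau(q)=\sum_{k=0}^{N-1}q_k\tau_k,$$
where, for each $N$, the probability vector $q$ is either a point mass or nonincreasing in $k$. I call it

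- *long-run* if $\limsup_N\sum_{k\ge cN}q_k>0$ for some $c>0$;
- *diffuse* if $\max_k(k+1)q_k\to0$;
- *short-run* otherwise.

The classes are disjoint. Single coefficients, window averages and exponentially discounted averages are short-run when their horizon or half-life is $o(N)$. Hyperbolic discounting, $q_k\propto1/(k+1)$, is diffuse.

An estimator is *uniformly consistent* if $\sup\mathbb P(|\hat\tau-\tau(q)|>\varepsilon)\to0$ for every $\varepsilon>0$. The supremum is over everything that Assumptions 2.1 and 2.2 allow, with $f$ fixed. The estimand is *estimable* if such an estimator exists. That estimator may use knowledge of $f$.

**Definition 2.1.** The model $f$

1. has *parallel trends* if $f=\alpha(\theta)+\beta(\psi)$ or $f=c\pm\exp(\alpha(\theta)+\beta(\psi))$, for bounded $\alpha,\beta$, a constant $c$ and a fixed sign;
2. is a *uniform limit of factor models* if, for every $\varepsilon>0$, there are $r<\infty$ and bounded maps $g:\Theta\to\mathbb R^r$, $h:\Psi\to\mathbb R^r$ with $\sup|f(\theta,\psi)-g(\theta)^\top h(\psi)|\le\varepsilon$;
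3. has a *staircase* if there are $c^+\ne c^-$ such that, for every $p$ and $\gamma>0$, some $\theta_1,\dots,\theta_p$ and $\psi_1,\dots,\psi_p$ put $f(\theta_i,\psi_j)$ within $\gamma$ of $c^+$ for $j\ge i$ and within $\gamma$ of $c^-$ for $j<i$.

The first property implies the second, which rules out a staircase. Both implications are strict.

**Example 1: Smooth heterogeneity.** By the Stone–Weierstrass theorem, every continuous function on a product of compact metric spaces is a uniform limit of factor models. The model $\theta\psi$ on $[-1,1]^2$ is one that lacks parallel trends.

**Example 2: Many distinct shocks.** Let $f=\langle\theta,\psi\rangle$ on the unit ball of an infinite-dimensional Hilbert space. It has infinitely many separated rows, so it is not a uniform limit of factor models. It has no staircase. Otherwise, a limit of Gram matrices would give bounded sequences forming an exact infinite staircase. Along weakly convergent subsequences, $c^+$ and $c^-$ would then both equal the inner product of the limits.

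**Example 3: Thresholds.** The model $\mathbf 1\{\psi\ge\theta\}$ on $[0,1]^2$ has a staircase.

### 2.2 Estimators

None of the following three estimators uses $f$.

The *before–after* estimator applies the weights $q$ symmetrically around adoption:
$$\hat\tau^{BA}=\frac1N\sum_{a\in\mathcal A}\sum_kq_k\,(Y_{a,a+k}-Y_{a,a-k-1}).$$

The *time-weighted* estimator uses a penalized version of the time weights of Arkhangelsky et al. (2021). Let $\hat\lambda^{(a,k)}$ minimize
$$\frac1N\sum_{j>a+k}\Big(Y_{j,a+k}-\sum_{l<a}\lambda_lY_{j,l}\Big)^2+\sqrt N\,|\lambda|^2$$
over probability vectors $\lambda$. Set
$$\hat\tau^{TW}_k=\frac1N\sum_{a\in\mathcal A}\Big(Y_{a,a+k}-\sum_{l<a}\hat\lambda^{(a,k)}_lY_{a,l}\Big),\qquad\hat\tau^{TW}=\sum_kq_k\hat\tau_k^{TW}.$$

The *sequential synthetic control* estimator is defined by Algorithm 1.

> **Algorithm 1: Sequential synthetic control**
>
> **Data:** $Y$, a maximal horizon $K<N$, and parameters $\eta$, $\bar M$. Start from $\hat Y=Y$.
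>
> For $k=0,\dots,K$ and each $a\in\mathcal A$, with $t=a+k$:
>
> 1. Let $\hat\omega$ minimize $\sum_{l<t}\big(\hat Y_{a,l}-\sum_{j>a}\omega_j\hat Y_{j,l}\big)^2+N^2\eta^2|\omega|^2$.
> 2. Set $\hat Y_{a,t}:=\sum_{j>a}\hat\omega_j\hat Y_{j,t}$.
>
> **Result:** $\hat\tau_k^{SSC}=N^{-1}\sum_{a\in\mathcal A}\big(Y_{a,a+k}-\operatorname{clip}\hat Y_{a,a+k}\big)$, where clip is projection onto $[-\bar M,\bar M]$.

**Remark 2.1.** The order of imputation and the reuse of imputed cells are those of AS. Algorithm 1 differs in using one set of weights, with no intercept or adding-up constraint, and in clipping at the end. Additive fixed effects count as two factors.

## 3 Theoretical Analysis

I first classify the models. I then give a finite-sample bound for Algorithm 1 and a matching lower bound.

### 3.1 Which effects are estimable

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\tau(q)$ be an event-study estimand.*

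*(a) Suppose $\tau(q)$ is long-run, $\Psi$ is a connected topological space, and each $f(\theta,\cdot)$ is continuous. Then $\tau(q)$ is estimable if and only if $f$ has parallel trends.*

*(b) Suppose $\tau(q)$ is short-run. Then it is estimable if and only if $f$ is a uniform limit of factor models. In that case $\hat\tau^{TW}$ is uniformly consistent.*

*(c) Suppose $\tau(q)$ is diffuse. Then it is estimable if and only if $f$ has no staircase. In that case $\hat\tau^{BA}$ is uniformly consistent.*

*(d) If $f$ has a staircase, $\tau(q)$ is not estimable, even if the states are observed and all $\tau_{a,k}$ are known to be equal.*

Part (b) has no rank condition, although the effect for a particular cohort may be unidentified. A cohort is hard to impute only when few later cohorts resemble it, or when few earlier periods resemble the target period. In a uniform limit of factor models, this happens at a vanishing share of dates. In any other model, a new kind of shock can arrive with every cohort.

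Part (c) tolerates such shocks. Without a staircase, confounding can separate post-adoption from pre-adoption averages on only a bounded number of time scales. A diffuse estimand puts vanishing weight on each scale.

**Corollary 3.1.** *If $f$ is continuous on a product of compact metric spaces, $\hat\tau_k^{TW}$ is uniformly consistent for $\tau_k$ whenever $k=o(N)$.*

**Remark 3.1.** The negative results hold however large the cohorts are. Those in (b)–(d) use cohorts of a single type. Necessity in (a) uses mixtures and is specific to cohort averages. Distributional data permit other nonlinear models, as in Athey and Imbens (2006).

### 3.2 Sequential synthetic control

Let $s_1\ge\dots\ge s_{N+1}$ be the singular values of $L/N$. Up to a constant, $s_i$ is the root mean square contribution of the $i$th factor. For $\zeta\in(0,1)$, set $\kappa=2+\lceil\log_2(K+1)\rceil$ and
$$\bar M=M+6\sigma\sqrt{\frac{\log(8N/\zeta)}m},\qquad\eta=\frac{40\kappa\sigma}{\sqrt n}+\frac{(K+1)\bar M}N.$$

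**Theorem 3.2.** *Let $L$ be any matrix with entries in $[-M,M]$, and suppose Assumption 2.2 holds. For each $k\le K$, with probability at least $1-\zeta-e^{-N}$,*
$$|\hat\tau_k^{SSC}-\tau_k|\le6\sigma\sqrt{\frac{\log(4/\zeta)}n}+304\,\kappa\,\eta\sum_i\log\Big(1+\frac{s_i}\eta\Big).$$

Up to logarithms, each factor costs the smaller of its size and $\eta$. This holds whether the factor is strong, at the noise level, or absent from the untreated cells. The tuning uses neither the number of factors nor their strength. A bound on the spectrum turns the inequality into a valid, conservative confidence interval.

### 3.3 Efficiency

Fix $k<N$ and $\bar s_1\ge\dots\ge\bar s_{N+1}\ge0$, and let
$$\delta=\frac\sigma{\sqrt n}+\frac{(k+1)M}N.$$

**Theorem 3.3.** *Suppose $N\ge50$ and $\sigma\le M$. For every estimator $\hat\tau$ there are treatment effects, Gaussian errors satisfying Assumption 2.2, and a matrix $L$ with entries in $[-M,M]$ and all $s_i\le\bar s_i$, such that with probability at least $1/4$,*
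$$|\hat\tau-\tau_k|\ge c\Big[\frac\sigma{\sqrt n}+\min\Big\{M,\sum_i\min(\bar s_i,\delta)\Big\}\Big].$$
*The constant $c>0$ is absolute.*

**Corollary 3.2.** *Fix $\sigma\le M$ and $\zeta$, and take $K=k$. Algorithm 1 attains this lower bound for all $\bar s$ at once, up to a factor $O(\log^3N)$. For fixed $k$ the factor is $O(\log N)$, and:*

1. *With $r$ factors, its error is $O\big(r(n^{-1/2}+N^{-1})\log N\big)$.*
2. *Over $s_i\le Mi^{-d}$ with $d>1$, it attains the exact minimax rate $(n^{-1/2}+N^{-1})^{1-1/d}$. For $d\le1$, no estimator is uniformly consistent over the class.*

## 4 Conclusion

Under unrestricted selection on latent types, the estimand determines the assumption. Long-run averages require parallel trends, effects at a given horizon require a factor structure, and diffuse averages require only that the model cannot imitate the rollout. With many adoption dates, the spanning and strength conditions that usually accompany factor models can be dropped for short-run effects, and sequential imputation is nearly minimax without them.

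## A Proofs

### A.1 Preliminaries

**Noise.** For unit vectors $x,y$, the variable $x^\top\epsilon y$ is sub-Gaussian with variance proxy $\sigma^2/m$. A union bound over $1/4$-nets of the two spheres, with at most $9^{5N}$ pairs, gives
$$\mathbb P\big(\|\epsilon\|>10\sigma\sqrt{N/m}\big)\le e^{-N}.\tag{A.1}$$

**Indistinguishable panels.** Suppose there is $\varepsilon_0>0$ with the following property. For infinitely many $N$ and every $\gamma>0$, two admissible matrices $L,L'$ differ by at most $\gamma$ on untreated cells, while
$$\Big|\frac1N\sum_{a,k}q_k(L-L')_{a,a+k}\Big|\ge\varepsilon_0.\tag{A.2}$$
Then $\tau(q)$ is not estimable. To see this, pair $L$ with zero effects and $L'$ with effects $L-L'$, and use independent $\mathcal N(0,\sigma^2/m)$ errors. The estimands differ by at least $\varepsilon_0$. For fixed $N$, the total variation distance between the two laws tends to zero with $\gamma$.

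**Double limits.** A bounded array $X$ has the *double limit property* if $\lim_u\lim_vX_{i_u,j_v}=\lim_v\lim_uX_{i_u,j_v}$ for all index sequences along which both sides exist. I use two classical theorems:

- The property holds if and only if the rows form a relatively weakly compact subset of $\ell_\infty$ (Grothendieck, 1952).
- In a Banach space, the convex hull of a relatively weakly compact set is relatively weakly compact (Krein and Šmulian, 1940).

Apply them to the rows and then to the columns. If $X$ has the property, so does $(\mu_u^\top X\nu_v)_{u,v}$, for any finitely supported probability vectors $\mu_u,\nu_v$.

Let $\mathcal X$ be the pointwise closure of the set of infinite arrays $(f(\theta_i,\psi_j))_{i,j}$. *If $f$ has no staircase, every $X\in\mathcal X$ has the double limit property.* Indeed, suppose the two iterated limits are $c^+\ne c^-$. Choose rows and columns alternately, each far enough along its sequence. Each new column is then close to $c^+$ on the rows already chosen, and each new row is close to $c^-$ on the columns already chosen. Approximating the resulting finite subarray by values of $f$ gives a staircase.

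### A.2 Proof of Theorem 3.1

**Part (d), and necessity in (c).** Take a staircase of length $T+1$ and use its first $T$ states. In one panel, cohort $a$ has type $\theta_a$, the never-treated cohort has type $\theta_{T+1}$, and all effects are zero. In the other, every cohort has type $\theta_{T+1}$ and all effects equal $c^+-c^-$. All observed means differ by at most $2\gamma$. With Gaussian errors, the laws merge as $\gamma\to0$. ∎

**Sufficiency in (c).** The noise in $\hat\tau^{BA}$ has variance at most $2\sigma^2/n$, so it remains to bound the bias. For large $N$, $q$ is nonincreasing. For $1\le K\le N$, with $q_N=0$, define $w_K=K(q_{K-1}-q_K)$ and
$$g^+(K)=\frac1{NK}\sum_{a\in\mathcal A}\sum_{k<K}L_{a,a+k},\qquad g^-(K)=\frac1{NK}\sum_{a\in\mathcal A}\sum_{k<K}L_{a,a-k-1}.$$
The $w_K$ form a probability vector, and the bias is $\sum_Kw_K(g^+(K)-g^-(K))$. Fix $\varepsilon>0$ and call $K$ *bad* if $|g^+(K)-g^-(K)|>\varepsilon$.

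*Claim.* There is $p\ge2$, depending only on $f$ and $\varepsilon$, such that no admissible panel has bad values $K_1,\dots,K_p$ with $pK_i\le K_{i+1}$ and $pK_p\le N$.

Given the claim, a greedy choice covers the bad values by at most $p$ intervals $[K,pK]$. Each has $w$-mass at most $pKq_{K-1}$. The bias is therefore at most $\varepsilon+2Mp^2\max_k(k+1)q_k$ in absolute value, which proves consistency.

Suppose the claim fails for every $p$.

1. *A staircase in expectation.* Divide $[-M,M]^2$ into at most $\sqrt p$ squares of side $O(p^{-1/4})$. Keep at least $\sqrt p$ of the $K_i$ whose pairs $(g^+,g^-)$ lie in one square, and relabel them. Along a subsequence of $p$, these squares shrink to a point $(c^+,c^-)$ with $|c^+-c^-|\ge\varepsilon$.

   Independently draw $x_0$ uniformly from $\mathcal A$ and $U_i$ uniformly from $\{0,\dots,K_i-1\}$. Put $x_i=x_0+U_i$. Draw $\theta_i$ from the mixture defining cohort $x_i$, using the never-treated cohort if $x_i>2N$. Let $X_{ij}=f(\theta_i,\psi_{x_j})$.

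   Shifting a uniform law on $K$ consecutive integers by $s$ moves it by at most $|s|/K$ in total variation. So for $i<j$, the law of $(x_i,x_j-x_i)$ is within $2/p$ of that of $(x_0,U_j)$. For $i>j$, the law of $(x_i,x_i-x_j-1)$ is within $2/p$ of that of $(x_0,U_i)$. Hence $\mathbb EX_{ij}$ is within $4M/p$ of $g^+(K_j)$ in the first case, and of $g^-(K_i)$ in the second.

2. *A limit.* Extend the sequences of types and states arbitrarily. Since $\mathcal X$ is compact and metrizable, the laws of $X$ have a weak limit point supported on $\mathcal X$. Under this law, $\mathbb EX_{ij}=c^+$ for $i<j$ and $\mathbb EX_{ij}=c^-$ for $i>j$.

3. *Removing the expectation.* The rows of $X$ are a bounded sequence in the Hilbert space with squared norm $\sum_j2^{-j}\mathbb E\chi_j^2$. By weak compactness and Mazur's lemma, there are nonrandom, finitely supported probability vectors $\mu_u$ on $\{u,u+1,\dots\}$ such that $\mu_u^\top X$ converges in norm. Passing to a subsequence, $\mu_u^\top X\to\chi$ coordinatewise almost surely, and $\mathbb E\chi_j=c^-$. In the same way, $X\nu_v\to\phi$ with $\mathbb E\phi_i=c^+$.

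   The array $\mu_u^\top X\nu_v$ has row limits $\mu_u^\top\phi$ and column limits $\chi^\top\nu_v$. By A.1 it has the double limit property. Therefore $\mu_u^\top\phi-\chi^\top\nu_u\to0$ almost surely, since a subsequence with different limits would violate the property. This difference is bounded and has mean $c^+-c^-\ne0$, a contradiction. ∎

**Necessity in (b).** By (d), I may assume that $f$ has no staircase. If the rows $f(\theta,\cdot)$ were totally bounded in the supremum norm, rounding each to a finite net would approximate $f$ by a factor model. So if $f$ is not a uniform limit of factor models, there are infinitely many rows at mutual distance greater than some $\varepsilon>0$.

Given $\psi_1,\dots,\psi_{i-1}$, two of these rows agree within $1/i$ on those states, by boundedness. Label them $\theta_i,\theta_i'$ and choose $\psi_i$ so that
$$D_{ij}:=f(\theta_i,\psi_j)-f(\theta_i',\psi_j)$$
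satisfies $D_{ii}>\varepsilon$. Pass to a subsequence along which both iterated limits exist for each of the two arrays on the right. By A.1, $\lim_i\lim_jD_{ij}=\lim_j\lim_iD_{ij}=0$. For any $\gamma$, a further subsequence then has $|D_{ij}|\le\gamma$ for all $i\ne j$. Reindex it by the integers.

Let $k^*$ maximize $(k+1)q_k$. Put $h=k^*+1$ and $b(x)=\lceil(x-N)/h\rceil$. Give period $t$ the state $\psi_{b(t-k^*)}$. Give cohort $a$ type $\theta_{b(a)}$ in $L$ and type $\theta'_{b(a)}$ in $L'$. The never-treated cohort is the same in both.

If $t<a$, then $b(t-k^*)\ne b(a)$, so untreated cells differ by at most $\gamma$. For $k\le k^*$, each complete block of $h$ cohorts has $k+1$ members with $b(a+k-k^*)=b(a)$. Complete blocks cover at least half of $\mathcal A$. The gap in (A.2) is thus at least
$$\frac\varepsilon2\sum_{k\le k^*}q_k\frac{k+1}h-\gamma\ \ge\ \frac\varepsilon4\min(1,hq_{k^*})-\gamma.$$
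Since $q$ is not diffuse, $hq_{k^*}$ stays away from zero for infinitely many $N$. ∎

**Sufficiency in (b).** Approximate $f$ by a factor model, and cut the bounded ranges of the loadings and factors into small cubes. For each $\varepsilon$, this partitions $\mathcal C$ and $\Psi$ into at most $Q(\varepsilon)$ classes each, such that changing either argument within its class changes $\ell(\psi)$ by at most $\varepsilon$.

Fix $\varepsilon$, and set $\rho=\varepsilon/Q(\varepsilon)$ and $\varepsilon'=\varepsilon\sqrt\rho$. For horizon $k$, write $t=a+k$ and call cohort $a$ *typical* if

- at least $\rho N$ cohorts $j>t$ are in its $\varepsilon$-class, and
- at least $N^{3/4}$ periods $l<a$ are in the $\varepsilon'$-class of $\psi_t$.

Counting within classes, at most
$$Q(\varepsilon)(\rho N+k+1)+Q(\varepsilon')(N^{3/4}+k+1)$$
cohorts are atypical. For some $c>0$ and all large $N$, this is at most $2\varepsilon N$ whenever $k\le cN$.

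Write $\langle x,y\rangle_t=N^{-1}\sum_{j>t}x_jy_j$, with seminorm $|\cdot|_t$, and let $B=10\sigma$. By (A.1) and a union bound, with probability tending to one uniformly,
$$\|\epsilon\|\le B\sqrt N,\qquad\max_{t,l,l'}|\langle L_{\cdot l},\epsilon_{\cdot l'}\rangle_t|\le N^{-1/4}.$$
For a probability vector $\lambda$ on periods before $a$, let $v=e_t-\lambda$. Its $\ell_1$ norm is 2. Expanding the square gives, on this event,
$$-2B^2|\lambda|-8N^{-1/4}\le|Yv|_t^2-|Lv|_t^2-|\epsilon_{\cdot t}|_t^2\le3B^2|\lambda|+8N^{-1/4}.$$

For a typical cohort, compare $\hat\lambda$ with the uniform distribution $\lambda^*$ on the matching periods. It has $|Lv^*|_t\le\varepsilon'$ and $|\lambda^*|^2\le N^{-3/4}$. Optimality of $\hat\lambda$ and the bound $2B^2|\hat\lambda|-\sqrt N|\hat\lambda|^2\le B^4/\sqrt N$ give
$$|L\hat v_a|_t^2\le\varepsilon'^2+17N^{-1/4}+3B^2N^{-3/8}+B^4N^{-1/2}\le4\varepsilon'^2$$
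for large $N$. Some cohort $j$ in the class of $a$ therefore has $|L_j\hat v_a|\le2\varepsilon'/\sqrt\rho=2\varepsilon$. It follows that $|L_a\hat v_a|\le4\varepsilon$. For every cohort, on every event, $|L_a\hat v_a|\le2M$.

The error of $\hat\tau_k^{TW}$ is $N^{-1}\sum_a(L_a+\epsilon_a)\hat v_a$. Because $\hat v_a$ depends only on later cohorts, the terms $\epsilon_a\hat v_a$ are centered and uncorrelated, with variance at most $2\sigma^2/m$. Thus
$$\mathbb E|\hat\tau_k^{TW}-\tau_k|\le4(1+M)\varepsilon+o(1)$$
uniformly over $k\le cN$. For the remaining horizons the expected error is bounded, and their total weight tends to zero. ∎

Corollary 3.1 follows from this and Example 1.

**Necessity in (a).** Let all adopters have row $\ell$ and the never-treated cohort row $\ell_0$. Let the state be $\psi$ through period $2N$ and $\psi'$ afterwards. Untreated cells contain only $\ell(\psi)$, $\ell_0(\psi)$ and $\ell_0(\psi')$. The cells containing $\ell(\psi')$ have weight $\sum_kq_kk/N$ in the estimand, which does not tend to zero. By (A.2), estimability implies:

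(P) *The value $\ell(\psi')$ is a uniformly continuous function of $(\ell(\psi),\ell_0(\psi),\ell_0(\psi'))$, over all $\ell,\ell_0\in\mathcal C$ and $\psi,\psi'\in\Psi$.*

If $\mathcal C$ is a single function, $f$ is additive. Assume otherwise.

1. *Rows.* By (P), two rows that agree at one state agree everywhere. Evaluation at a state is therefore an injective affine map on the convex set $\mathcal C$. So $\mathcal C=\{u+x\beta:x\in J\}$, where $u,\beta$ are bounded and continuous and $J$ is a bounded interval with $0$ in its interior. Also $\inf|\beta|>0$, since otherwise two fixed distinct rows would come arbitrarily close at some state, contradicting (P). By connectedness, I may take $\beta>0$.

2. *States.* By (P), two states that agree on one row agree on all rows. Distinct lines $x\mapsto u(\psi)+x\beta(\psi)$ therefore do not meet over $J$. Hence $\beta=b(u)$ for a Lipschitz function $b$ on the interval $u(\Psi)$. If that interval is a point, $f$ is additive.

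3. *The function $b$ is affine.* Label states by their value of $u$, and rows by $x$. Take interior states $y,y'$ and a small $x\ne0$, and put $\bar y=y+xb(y)$ and $\bar y'=y'+xb(y')$. Compare two configurations:
   - rows $(\ell,\ell_0)=(0,x)$ at states $(y,y')$;
   - rows $(\ell,\ell_0)=(-xb(y)/b(\bar y),\,0)$ at states $(\bar y,\bar y')$.

   Both give the triple $(y,\bar y,\bar y')$. Equating their fourth values gives $b(\bar y')/b(y')=b(\bar y)/b(y)$, or
   $$\frac{b(\bar y')-b(y')}{\bar y'-y'}=\frac{b(\bar y)-b(y)}{\bar y-y}.$$
   Choose $y$ where $b$ is differentiable and let $x\to0$. Then $b$ has the same derivative at every interior point, so $b(y)=b_0+b_1y$.

If $b_1=0$, $f$ is additive. Otherwise the rows are $-b_0/b_1+(x+1/b_1)\beta$. The coefficient $x+1/b_1$ is bounded away from zero on $J$, since otherwise two fixed distinct states would come arbitrarily close on some row, contradicting (P). It therefore has one sign, and $f$ has the exponential form. ∎

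**Sufficiency in (a).** Let $\bar Y_a$ be the average over the first $N$ periods. Its error is $O_p(\sqrt{\log N/N})$ uniformly in $a$. In the additive case, impute $Y_{\infty,t}+\bar Y_a-\bar Y_\infty$. In the exponential case, impute $c+\hat\rho_a(Y_{\infty,t}-c)$, where $\hat\rho_a=(\bar Y_a-c)/(\bar Y_\infty-c)$.

In the second case $\rho_a=(L_{a,t}-c)/(L_{\infty,t}-c)$ is bounded and free of $t$, and $\max_a|\hat\rho_a-\rho_a|=o_p(1)$. With $\rho_a=1$ in the first case, the estimation error in both is
$$\frac1N\sum_{a,k}q_k(\epsilon_{a,a+k}-\rho_a\epsilon_{\infty,a+k})+o_p(1).$$
The coefficients of this linear form have squared norm $O(1/N)$. All bounds are uniform. ∎

### A.3 Proof of Theorem 3.2

Add zero rows for the dates outside $\mathcal A$, and give the never-treated cohort index $T+1$. Run Algorithm 1 until all cells with $t\ge a$ are filled. Neither change affects the estimates. Define
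$$H=\hat Y/N,\quad F=L/N,\quad E=\epsilon/N,\quad Z=F+E,\quad\Delta=Z-H,$$
$$G=H^\top H+\eta^2I,\qquad\mathcal D=\sum_i\log(1+s_i/\eta).$$
By (A.1), $\|E\|\le\eta/(4\kappa)$ with probability at least $1-e^{-N}$. Steps 2–4 work on this event.

Let $\mathcal U$ set the entries with $t<a$ to zero. On a diagonal block of size at most $2(K+1)$, it multiplies the operator and nuclear norms by at most $\kappa$. Indeed, dyadic splitting writes $\mathcal U(X)$ as the diagonal plus $\kappa-1$ sums of rectangular blocks with disjoint rows and disjoint columns. Each of these $\kappa$ pieces is an average of matrices $D_1XD_2$, with $D_1,D_2$ diagonal with entries in $\{0,\pm1\}$.

**Step 1: The algorithm computes a Cholesky factor.** Let $v_t$ minimize $|Z_{>t}v|^2+\eta^2|v|^2$ over vectors whose $t$th entry is 1 and whose later entries are 0. Let $d_t$ be the minimum. I claim that
$$H_av_t=0\quad\text{for all }a\le t.\tag{A.3}$$
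Since $X^\top(XX^\top+\eta^2I)^{-1}=(X^\top X+\eta^2I)^{-1}X^\top$, the imputation in cell $(a,t)$ sets $H_av=0$, where $v$ minimizes $|H_{>a}v|^2+\eta^2|v|^2$ over the same vectors. For $a=t$ this is $v_t$. For smaller $a$, induction shows that the extra rows add a nonnegative term that vanishes at $v_t$. So the minimizer is unchanged, which proves (A.3).

By the same argument, $v_t$ minimizes $v^\top Gv$. The upper triangular matrix $W$ with columns $w_t=v_t/\sqrt{d_t}$ therefore satisfies $W^\top GW=I$ and $\|W\|\le1/\eta$. Put $R=W^{-1}$. Since $\Delta$ vanishes on untreated cells, (A.3) gives
$$\Delta=\mathcal U(ZW)R.\tag{A.4}$$

**Step 2: Fit on untreated cells.** Let $A_t=F_{>t}^\top F_{>t}+\eta^2I$, and let $W_{[t]}$ be the first $t$ columns of $W$. For $y$ supported on the first $t$ coordinates, $H_{>t}y=Z_{>t}y$, so $y^\top A_ty\le2y^\top Gy$. Hence
$$\|A_t^{1/2}W_{[t]}\|^2\le2.\tag{A.5}$$
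It follows that
$$\sum_{t<a}(F_aw_t)^2\le2F_aA_{a-1}^{-1}F_a^\top\le2\log\frac{\det A_{a-1}}{\det A_a}.$$
Summing over $a$,
$$\sum_a\sum_{t<a}(F_aw_t)^2\le2\sum_i\log(1+s_i^2/\eta^2)\le4\mathcal D.\tag{A.6}$$

**Step 3: Few blocks are bad.** Let $P=\sum_i\min(1,s_i/\eta)\phi_i\phi_i^\top$, where the $\phi_i$ are the right singular vectors of $F$. Let $B_t=F_{>t}^\top F_{>t}+\eta^2P\preceq A_t$, with inverses and determinants taken on the row space of $F$. Then $\operatorname{tr}P\le\frac32\mathcal D$ and
$$\log\frac{\det B_0}{\det B_{T+1}}=\sum_i\log\big(1+\max(s_i/\eta,\,s_i^2/\eta^2)\big)\le2\mathcal D.$$

Partition the periods into intervals $J=(t_0,t_1]$ of length at most $2(K+1)$. Write $F_J$ for the rows of $F$ in $J$, and $W_J$ for the columns of $W$ in $J$. Define
$$h_J=\|F_JB_{t_1}^{-1/2}\|_F^2,\qquad g_J=\|B_{t_1}^{1/2}W_J\|_F^2.$$
Define the Schur complement $S_J$ by $x^\top S_Jx=\min\{y^\top A_0y:\ y_J=x,\ y_{>t_1}=0\}$. Three bounds hold:

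- $\sum_J\log(1+h_J)\le2\mathcal D$, because $1+h_J\le\det B_{t_0}/\det B_{t_1}$.
- $\sum_Jg_J\le4\mathcal D+\operatorname{tr}P\le\frac{11}2\mathcal D$, by (A.6) and $\|W\|\le1/\eta$.
- $S_J\succeq\eta^2I$ and $\sum_J\log\det(S_J/\eta^2)=\log\det(A_0/\eta^2)\le2\mathcal D$.

Call $J$ *good* if $h_J\le1/32$ and $\|S_J\|\le2\eta^2$. This property is nonrandom. At most $2\mathcal D/\log(33/32)+2\mathcal D/\log2\le68\mathcal D$ intervals are bad. The sum of $h_J$ over good intervals is at most $\frac{33}{16}\mathcal D$. By Cauchy–Schwarz,
$$\sum_{J\text{ good}}\|F_JW_J\|_*\le\sum_{J\text{ good}}\sqrt{h_Jg_J}\le4\mathcal D.\tag{A.7}$$

**Step 4: Errors do not compound within a good block.** For good $J$, (A.5) gives $\|F_JW_J\|_F\le\sqrt{2h_J}\le1/4$. Also $\|\mathcal U(E_JW_J)\|\le\kappa\|E\|/\eta\le1/4$. By (A.4) and triangularity, $\|\Delta_{JJ}\|\le\|R_{JJ}\|/2$.

Fix $x$, and put $y=W_JR_{JJ}x$ and $G'=H_{>t_0}^\top H_{>t_0}+\eta^2I$. Then $y_J=x$ and $y_{>t_1}=0$, and $G'y=Gy$ by (A.3). So $y$ is $G'$-orthogonal to every vector supported on the first $t_0$ coordinates. For any $y'$ with $y'_J=x$ and $y'_{>t_1}=0$, it follows that
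$$|R_{JJ}x|=(y^\top G'y)^{1/2}\le(y'^\top G'y')^{1/2}\le\big(|Zy'|^2+\eta^2|y'|^2\big)^{1/2}+|\Delta_{JJ}x|.$$
The first term on the right is at most $(2y'^\top A_0y')^{1/2}$. Minimizing over $y'$ gives $\|R_{JJ}\|\le2\eta+\|R_{JJ}\|/2$, so
$$\|R_{JJ}\|\le4\eta.\tag{A.8}$$

**Step 5: Summing the errors.** Use two partitions, with breakpoints at the even and at the odd multiples of $K+1$. Each set $\{a,\dots,a+k\}$ lies within an interval of one of them. Assign cohort $a$ to such an interval, and call the cohort good if the interval is good. At most $272(K+1)\mathcal D$ cohorts are bad.

With $t=a+k$, put $z_a=\sum_{s=a}^tR_{s,t}w_s$, so that $\Delta_{a,t}=Z_az_a$. This vector is a function of $w_a,\dots,w_t$, so it depends only on cohorts after $a$. It agrees with $e_t$ from coordinate $a$ on, which gives $|e_t-z_a|\le|z_a|$.

For good cohorts, (A.8) gives $|z_a|\le4$. Moreover, $F_az_a$ is entry $(a,t)$ of $\mathcal U(F_JW_J)R_{JJ}$. The absolute entries along a diagonal of a matrix sum to at most its nuclear norm. So (A.7) and (A.8), applied to both partitions, give
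$$\sum_{a\text{ good}}|F_az_a|\le32\kappa\eta\mathcal D.\tag{A.9}$$

Let $\iota_a=\mathbf 1\{|z_a|\le4\}$. Given the later cohorts, each of $\epsilon_{a,t}$, $\iota_a\epsilon_a(e_t-z_a)$ and $\iota_a\epsilon_az_a$ is sub-Gaussian with variance proxy $16\sigma^2/m$. With probability at least $1-\zeta/2$, the first two are at most $\bar M-M$ in absolute value for all $a\in\mathcal A$. Conditioning successively on later cohorts shows that, with probability at least $1-\zeta/2$,
$$\Big|\frac1N\sum_{a\text{ good}}\iota_a\epsilon_az_a\Big|\le6\sigma\sqrt{\frac{\log(4/\zeta)}n}.\tag{A.10}$$

Work on all three events. For a good cohort,
$$\hat Y_{a,t}=\big[L_{a,t}+\epsilon_a(e_t-z_a)\big]-NF_az_a,$$
and the bracket lies in $[-\bar M,\bar M]$. Clipping is a contraction, so this cohort's estimation error is within $N|F_az_a|$ of $\epsilon_az_a$. Every cohort's error is at most $2\bar M$, so bad cohorts contribute at most $544(K+1)\bar M\mathcal D/N\le272\kappa\eta\mathcal D$ to the average. Adding (A.9) and (A.10) completes the proof. ∎

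### A.4 Proof of Theorem 3.3

Let
$$\rho_1=\min\Big\{M,\sum_i\min\Big(\bar s_i,\frac{(k+1)M}N\Big)\Big\},\qquad\rho_2=\min\Big\{M,\sum_i\min\Big(\bar s_i,\frac\sigma{\sqrt n}\Big)\Big\}.$$
By subadditivity, it suffices to prove separate lower bounds of orders $\sigma/\sqrt n$, $\rho_1$ and $\rho_2$. The last two are trivial if $\bar s_1=0$. In each case I compare with the *null*: $L=0$, zero effects, and independent $\mathcal N(0,\sigma^2/m)$ errors.

1. *Sampling noise.* Set every $\tau_{a,k}$ to $\sigma/\sqrt n$. The mean of the data moves by one noise standard deviation in Euclidean norm, so the total variation distance from the null is below $1/2$. This gives the bound $\sigma/(2\sqrt n)$.

2. *Factors hidden in treated cells.* For $i\le N/2$, choose nonincreasing $0\le x_i\le\min(\bar s_i,(k+1)M/N)$ with sum $\rho_1/3$. The integers $h_i=\lceil Nx_i/M\rceil$ are at most $k+1$ and sum to at most $N$. Take disjoint intervals $J_i\subset\mathcal A$ of lengths $h_i$. Let $L$ equal $Nx_i/h_i$ on $J_i\times(J_i+k)$ and zero elsewhere.

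   The entries of $L$ are at most $M$, the singular values of $L/N$ are the $x_i$, and all nonzero cells are treated. With effects $-L$, the data have the null law while $\tau_k=-\rho_1/3$. This gives the bound $\rho_1/6$.

3. *Factors hidden in the noise.* Choose nonincreasing $0\le x_i\le\min(\bar s_i,\sigma/\sqrt n)$ with sum $\rho_2$, and put $\Lambda=\operatorname{diag}(x)$. Draw independent $\xi_a\sim\mathcal N(0,I_{N+1})$ for $a\in\mathcal A$, and stack them as the rows of $\Xi$. Set
   $$L_{a,b+k}=\xi_a^\top\Lambda\xi_b/100\qquad(a,b\in\mathcal A).$$
   Let all other entries be zero, and let the effects be $-L$ on treated cells.

   The untreated cells of row $a$ involve only $b<a$. Given $(\xi_b)_{b<a}$, the mean of the observed row $a$ is thus centered Gaussian, with a covariance $V_a$ satisfying $\|V_a\|\le10^{-4}x_1^2\|\Xi\|^2$. If $V_a\preceq(\sigma^2/m)I$, give this cohort Gaussian errors with covariance $(\sigma^2/m)I-V_a$. Otherwise, and for the never-treated cohort, draw the row from the null. Each row then has the null law given the earlier rows and earlier $\xi_b$. So the marginal law of the data is exactly the null.

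   Let $\Omega$ be the event that
   $$\|\Xi\|\le10\sqrt N,\qquad\max_a\xi_a^\top\Lambda\xi_a\le14M,\qquad\frac1N\sum_a\xi_a^\top\Lambda\xi_a\ge\frac{\rho_2}2.$$
   The first inequality fails with probability at most $e^{-N}$, as in (A.1). The second fails with probability at most $1/20$, because $\mathbb E\exp(\xi_a^\top\Lambda\xi_a/(4x_1))\le\exp(\rho_2/(2x_1))$ and $2\rho_2+4x_1\log(20N)\le14M$. The third fails with probability at most $8/N$, by Chebyshev's inequality. Hence $\mathbb P(\Omega)\ge3/4$.

   For every $\Xi\in\Omega$, the entries of $L$ are bounded by $M$, each $s_i\le x_i$, each $V_a\preceq(\sigma^2/m)I$, and $|\tau_k|\ge\rho_2/200$. The law of the data given $\Xi$ therefore belongs to the class in the theorem.

   If $|\hat\tau|\ge\rho_2/400$ has null probability at least $1/4$, the bound holds at the null. Otherwise $\{|\hat\tau|<\rho_2/400\}\cap\Omega$ has probability at least $1/2$, and the bound holds at some $\Xi\in\Omega$. ∎

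**Proof of Corollary 3.2.** Since $s_1\le\sqrt6M$ and $\eta\ge M/N$,
$$\eta\log(1+s_i/\eta)\le\min(s_i,\eta)\log(1+\sqrt6N).$$
Both $\kappa$ and $\eta/\delta$ are $O(\log N)$, and they are $O(1)$ for fixed $k$. By Step 5 of A.3, the error is also at most $2\bar M=O(M\sqrt{\log N})$. This proves the general comparison and item 1.

For item 2 with $d>1$, an integral comparison gives $\sum_i\log(1+Mi^{-d}/\eta)=O((M/\eta)^{1/d})$. In the other direction, for $d\ge1$,
$$\sum_{i\le N+1}\min(Mi^{-d},\delta)\ge\delta\lfloor(M/\delta)^{1/d}\rfloor.$$
At $d=1$ this is at least $M/2$ for large $N$, and smaller $d$ only enlarges the class. ∎
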